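# Non-Binary Hopfield Networks Attain the Singleton Bound under Cyclic Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many patterns a Hopfield network of $N$ neurons with $S$ levels can store when an adversary may overwrite any $\delta N$ neurons with arbitrary values. By the Singleton bound, no code allows more than $S^{N-2\lfloor\delta N\rfloor}$ patterns, however it is decoded. We show that Hopfield networks reach this exponent. For $0<\delta<1/2$ and $\varepsilon>0$, every sufficiently large constant $S$ and all sufficiently large $N$, there is a network that stores $S^{(1-2\delta-\varepsilon)N}$ suitably chosen patterns and corrects all such errors.

The weights are symmetric, there are no self-connections, and each neuron applies its own non-decreasing function to a weighted sum. Neurons are updated one at a time, in a fixed cyclic order that is part of the design. Every neuron is counted in $N$ and is exposed to the adversary. The weights and the recall time are polynomial in $N$. The result is an existence theorem: the network is dense and the constants are very large.

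## I. INTRODUCTION

An associative memory and an error-correcting code have the same task, namely to recover a stored word from a corrupted copy. Kumar, Salavati and Shokrollahi [1] pointed to the gulf between what the two fields had achieved, and attributed it in part to the limited operations of a neuron. They asked whether neural networks could be brought closer to codes. For neurons with many levels and errors of arbitrary size, the target is known exactly. A code that corrects a fraction $\delta$ of errors has rate at most $1-2\delta$ [2]. Expander codes over large constant alphabets approach this rate [3], [4], using a decoder that is external to the stored word and is not itself corrupted.

Hopfield introduced his model for binary neurons [5] and later for graded ones [6]. With random patterns it stores only linearly many [7], or about $N/\log N$ if recall must be exact [8].

Structured patterns do much better. Gripon and Berrou [9] stored a quadratic number of sparse patterns. In [1], the patterns are the solutions of a sparse linear system $Hx=b$ over the integers. They are exponentially many, and a constant number of errors is provably corrected. Later work in this line handles a linear number of random errors [10], or $N/\mathrm{polylog}\,N$ adversarial errors [11].

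Within Hopfield's symmetric model, Hillar and Tran [12] stored $2^{\Theta(\sqrt N)}$ patterns that tolerate heavy random noise. Chaudhuri and Fiete [13] obtained a positive rate together with correction of a small constant fraction of the input neurons. None of these results gives the optimal trade-off between rate and worst-case errors.

Symmetric networks can simulate general computations [14], [15], but this does not settle the question. Those simulations start from a prescribed state of high energy, and their overhead in neurons would destroy the rate. Here only $\varepsilon N$ helper neurons are affordable, and the adversary can put all of them into a state of low energy. The energy for decoding must therefore come from the errors themselves. Moreover, a neuron without a self-connection cannot hold its own value while the helpers work.

In this paper we show that the rate $1-2\delta$ is nevertheless attainable. We spend the redundancy in two equal parts.

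- About $\delta N$ real linear constraints, in the spirit of [1], give every corrupted pattern a surplus of energy.
- A list-decodable code of redundancy about $\delta N$ lets a small controller locate the errors. The linear constraints single out the correct member of the list.

The pattern neurons are held still by their row and column sums, and the controller releases one of them at a time. Each move pays for resetting the controller. The most delicate point is to show that a controller which has run down, or has been corrupted, is always restarted.

Several tools are borrowed. The list-decodable code is that of Alon, Edmonds and Luby [16], which Srivastava and Tulsiani [17] decode up to capacity. We need a decoder that uses logarithmic space, so we give one, using a rank argument in the style of [18] and the list-size argument of [19]. Driving a circuit with a symmetric counter is the method of [14], [15]. Letting each improving move restart a computation is familiar from the theory of local search [20].

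## II. THE STORAGE AND RECALL PROCESS

### A. The Model

*Definition 1:* An *$S$-level Hopfield network* has states $s_1,\dots,s_N\in\mathcal S=\{0,\dots,S-1\}$, a symmetric weight matrix $W$ with zero diagonal, and non-decreasing functions $f_v:\mathbb R\to\mathcal S$. Updating neuron $v$ replaces $s_v$ by $f_v(\sum_u W_{uv}s_u)$. The sum is the *field* of $v$. A *sweep* updates the neurons $1,\dots,N$ in this order.

Monotonicity matters: with an arbitrary $f_v$ and positional weights, one neuron could compute any function of the others.

*Definition 2:* The network *stores* a set $\mathcal P\subseteq\mathcal S^N$ *with radius* $\delta N$ if every $p\in\mathcal P$ is a fixed point, and repeated sweeps lead to $p$ from every state that differs from $p$ in at most $\delta N$ coordinates.

*Theorem 1:* Let $0<\delta<1/2$ and $\varepsilon>0$. For every $S\ge S_0(\delta,\varepsilon)$ and every $N\ge N_0(S,\delta,\varepsilon)$, there is an $S$-level Hopfield network on $N$ neurons that stores at least $S^{(1-2\delta-\varepsilon)N}$ states with radius $\delta N$. Its weights are integers of absolute value at most $N^C$, and recall takes at most $N^C$ sweeps, where $C=C(S,\delta,\varepsilon)$. No network stores more than $S^{N-2\lfloor\delta N\rfloor}$ states with this radius.

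The upper bound is the Singleton bound. Stored states differ in more than $2\lfloor\delta N\rfloor$ coordinates, so they remain distinct when that many coordinates are deleted. The rest of the paper proves the lower bound.

We describe each neuron by a *value*, which is an increasing affine function of its state. Such a change of units preserves symmetry and monotonicity. The values in the range of $f_v$ are called *legal*. The adversary may also use illegal values. A *gate* is a threshold neuron with legal values $0$ and $1$, corresponding to the states $0$ and $S-1$.

### B. The Stored Patterns

The constants below are fixed in Section III-C. Let $\xi>0$ be small, and put
$$k=\lfloor(\delta+\xi)n\rfloor,\qquad m=k+\lceil\xi n\rceil .$$

There are $n$ *pattern neurons*. One in state $s$ has value $s/J-q$, where $J$ is an integer and $q=\lfloor (S-1)/(2J)\rfloor$. The legal values are the integers in $[-q,q]$, and every value lies in $[-q,q+2]$.

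The pattern neurons are arranged in $B\times B$ *tiles*, and we write $\kappa=B^2$. The rows and columns of the tiles are called *lines*. We fix $\kappa$ distinct primes in $[G,2G]$ and assign them to the neurons of each tile. Neuron $i$ receives the prime $G_i$.

Lemma 1 provides a constant $0<\sigma\le1$ and a symmetric rational matrix $Q$ with
$$\operatorname{rank}Q\le m,\qquad 0\preceq Q\preceq I,\qquad z^TQz\ge\sigma^2\|z\|^2\ \text{ for all $k$-sparse } z. \tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm, and $k$-sparse means having at most $k$ nonzero entries.

Lemma 2 provides a code $\mathcal C\subseteq\Sigma^n$, whose alphabet we choose with $2G|\Sigma|\le \sigma q/(4B)$. Given bijections $\pi_i:\Sigma\to\{0,\dots,|\Sigma|-1\}$ and $b\in\mathbb Z^n$, the pattern set $\mathcal X$ consists of the vectors $c$ such that:

1. $c_i=G_i\pi_i(u_i)$ for all $i$, for some $u\in\mathcal C$;
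2. $\lfloor Qc\rfloor=b$, coordinatewise;
3. no other vector satisfying 1) and 2) lies within Hamming distance $2k$ of $c$.

Put $\beta=2\cdot3^\kappa+1$. A legal vector $x$ is *near* $c$ if $|x_i-c_i|>\beta$ for at most $k$ indices.

Let $\rho=2\kappa^2+1$. Let $\tau_i:\mathbb R\to\mathbb R$ be the odd function of period $G_i$ that equals $\min\{r,\rho,G_i/2-r\}$ for $0\le r\le G_i/2$. It is $1$-Lipschitz and bounded by $\rho$. For a large even integer $\nu$, define $\psi_i$ on the integers by $\psi_i(0)=0$ and $\psi_i(a+1)-\psi_i(a)=\nu\tau_i(a+\frac12)$. Thus $\psi_i$ has a well at each multiple of $G_i$. Recall will decrease the cost
$$\Phi(x)=\tfrac12x^TQx-b^Tx+\sum_i\psi_i(x_i).$$

A *step* changes one $x_i$ by $\pm1$, staying in $[-q,q]$. It changes the cost by
$$\Delta\Phi=\pm\big[(Qx-b)_i+\nu\tau_i(x_i\pm\tfrac12)\big]+\tfrac12Q_{ii}. \tag{2}$$
The step is *good* if $\Delta\Phi\le-1$. Put
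$$g_i=(Qx-b)_i+\nu\tau_i(x_i).$$
A tile $T$ *prefers* the direction down if $\sum_{i\in T}g_i>0$, and up otherwise.

The controller will execute the following *program*, which is designed for an input $x$ near some $c\in\mathcal X$.

- *Decoding:* Round each $x_i$ to the nearest multiple of $G_i$ and translate it into a symbol $y_i$, using a default symbol if it is out of range. List-decode $y$. Select the codeword that is within distance $k$ of $y$ and whose vector satisfies condition 2).
- *Requesting:* For each $i$ with $x_i\ne c_i$ in turn, request the step of neuron $i$ toward $c_i$.

Since $\beta<G/2$, the word $y$ has at most $k$ errors. By condition 3), the selected vector is $c$. By Lemma 2, the program runs in $O(\log n)$ space, and hence in polynomial time, given read-only access to $x$ and to a fixed string of $O(n^2)$ bits. This string describes $Q$, $b$, the $\pi_i$ and the decoder. Intermediate words are recomputed when needed and are never stored.

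### C. The Network

Each line $\ell$ has an integer-valued *register* $t_\ell$, whose legal values cover $[-S/2+1,S/2-1]$. It also has four gates: the *alarms* $R_\ell^\pm$ and the *keys* $K_\ell^\pm$. Put
$$d_\ell=\sum_{i\in\ell}x_i-t_\ell,\qquad a_\ell=(n-\tfrac14)(K_\ell^+-K_\ell^-)+\tfrac18(R_\ell^+-R_\ell^-),$$
$$E=\Phi(x)+\sum_\ell\big(n\,d_\ell^2-a_\ell d_\ell\big). \tag{3}$$
Line $\ell$ is *open upward* if $K_\ell^+=1$, and *open downward* if $K_\ell^-=1$.

The function $E$ is a sum of single-neuron terms and products of two different neurons. The weight between two neurons is minus the coefficient of their product.

A pattern neuron or register with single-neuron term $V$ and field $h$ takes the smallest legal value $a$ that minimizes $V(a)-ah$. This is a non-decreasing function of $h$, whatever $V$ is. The alarm $R_\ell^\pm$ receives the field $\pm d_\ell/8$ and has threshold $1/16$.

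The *controller* consists of seven groups. All its gates have integer weights and half-integer thresholds, before the scaling described below.

1. The *timer* of Lemma 5. It contains a gate called the *tick*.
2. The *flag*, which is the AND of all timer gates.
3. Three *banks* of gates, updated in the order input, buffer, circuit.
   - The circuit bank is a feedforward threshold circuit that computes one step of the program from $x$ and from the state held in the input bank. The zero string encodes the initial state.
   - The buffer bank copies the outputs of the circuit bank, and the input bank copies the buffer bank.
   - Large weights from the tick force the buffer bank to $0$ when the tick is $1$, and force the other two banks to $0$ when it is $0$. Otherwise these weights have no effect. The flag, when it is $1$, forces all three banks to $0$.
4. One *reader* per tile $T$. Let $P=\prod_{i\in T}G_i$ and $\Lambda_T=\sum_{i\in T}(P/G_i)x_i$. By the Chinese remainder theorem, $\sum_{i\in T}\nu\tau_i(x_i)$ is an integer-valued function $\Psi$ of $\Lambda_T \bmod P$, and $|\Psi|\le\kappa\nu\rho$. The reader receives the field $\Lambda_T$ and rounds it to the nearest integer $\Lambda$. It outputs $r_T=2\kappa\nu\rho\Lambda+\Psi(\Lambda)$, clipped to its range. This is non-decreasing in the field.
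5. One gate per tile that computes the preferred direction. This is possible because
$$\sum_{i\in T}g_i=\sum_{i\in T}(Qx-b)_i+r_T-2\kappa\nu\rho\Lambda_T$$
is affine in $x$ and $r_T$.
6. AND gates that decode the program's request, and that combine the flag with the preferred directions.
7. The keys, each an OR of two gates of group 6. If the flag is $1$, they open all lines of each tile in its preferred direction. If the flag is $0$, they open the row and column of the requested neuron in the requested direction. If there is no request, they open nothing.

In addition, every alarm inhibits every timer and bank gate, with a weight that overrides all other inputs of that gate.

The program reads its data through comparisons with a number $V$ held in its state. For each row of a tile, one gate fires if that row is addressed and the number with base-$(2q+1)$ digits $x_i+q$ is at least $V$.

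The fixed string is laid out as an $(n/B)\times(n/B)$ table of integers bounded by a constant. One gate per table row recognizes the row address. One gate per table column has the entries of that column as weights from the row gates. It fires if its column is addressed and the entry is at least $V$.

The rest of the circuit bank has $\mathrm{polylog}\,n$ gates. Hence, for large $n$, there are at most $30n/B$ neurons besides the pattern neurons. All weights described so far are bounded by a polynomial in $n$.

Finally, we multiply the weights and thresholds that define group $j$ by $\omega^j$, and use every connection in both directions. The weights coming from (3) are not scaled. We take $\omega=1/\mathrm{poly}(n)$ so small that:

- the total influence of later groups on a neuron of group $j$ is below $\omega^j/4$;
- the total influence of the scaled weights on an alarm or a pattern neuron is below $1/32$.

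A sweep updates the alarms, the registers, groups 1 to 7, and then the pattern neurons. Each tile is traversed row by row.

## III. ANALYSIS OF THE PROPOSED NETWORK

### A. Number of Patterns and Distance Properties

We use the following published results.

- **(F1)** An $m\times n$ matrix with $m\le n$ and independent, centered entries in $[-1,1]$ has operator norm at most $C_0\sqrt n$ with probability $1-o(1)$. Here $C_0$ is an absolute constant, which we take to be an integer [21, Thm. 4.4.5].
- **(F2)** If $h$ is uniform on $[-1,1]^n$ and $\|z\|=1$, then $h^Tz$ has density at most $1$ [22].
- **(F3)** For even $D$ and all large $n$, there is a $D$-regular graph on $n$ vertices whose nontrivial eigenvalues are at most $2\sqrt D$ in absolute value [23].
- **(F4)** For each $\xi>0$ there is $\alpha>0$ with the following property. For all large lengths divisible by a suitable constant, there is a binary linear code of rate at least $1-\xi$, with a bounded-degree parity-check graph, in which logarithmically many rounds of parallel bit flipping correct any fraction $\alpha$ of errors [24].

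*Lemma 1:* There is $\sigma=\sigma(\delta,\xi)>0$ such that, for large $n$, some matrix $Q$ satisfies (1). It has the form $H^TH/(4C_0^2n)$, where the entries of $H$ come from a fixed finite set of rationals.

*Proof:* Let $H'$ be an $m\times n$ matrix with independent entries uniform on $[-1,1]$, and let $\eta>0$. For a fixed unit vector $z$, (F2) bounds the probability of $\|H'z\|\le3C_0\eta\sqrt n$ by the volume of the corresponding ball in $\mathbb R^m$. This volume is at most $(C_1\eta)^m$, where $C_1$ depends only on $\delta$.

The $k$-sparse unit vectors have an $\eta$-net, taken support by support, of size at most $2^n(3/\eta)^k$. Since $m-k\ge\xi n$, the union bound over the net tends to $0$ for a small constant $\eta$. Together with (F1), this gives $\|H'z\|\ge2C_0\eta\sqrt n\,\|z\|$ for all $k$-sparse $z$, with probability $1-o(1)$.

Divide $[-1,1]$ into at least $1/\eta$ equal intervals. Obtain $H$ by moving each entry of $H'$ to the midpoint of its interval. The displacements are independent and centered, so (F1) gives $\|H-H'\|\le C_0\eta\sqrt n$ with probability $1-o(1)$. Then (1) holds with $\sigma=\eta/2$. ∎

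*Lemma 2:* Let $\theta,\xi>0$ with $\theta+4\xi<1$. There is $D$ such that the following holds for all large $s$, and all large $n$ divisible by a suitable constant. With $\Sigma=\mathbb F_2^{Ds}$, there is a code $\mathcal C\subseteq\Sigma^n$ with $|\mathcal C|\ge|\Sigma|^{(1-\theta-5\xi)n}$ and at most $2^Dn$ codewords within Hamming distance $\theta n$ of any word $y$. These codewords can be listed in $O(\log n)$ space, given $y$ and a fixed string of $O(n^2)$ bits.

*Proof:* Take $\alpha$ from (F4), and put $j_0=\lceil2/\xi\rceil$ and $L=2^{j_0}$. Choose a rational $0<\zeta<1/4$ with $10\zeta^2\le\alpha\xi^2$. Choose an even $D\ge1/\xi$ such that $\lambda=2/\sqrt D\le\zeta^3/(3L^{3/2})$.

*The local code.* Let $r=\lceil(\theta+3\xi)D\rceil$. Let $\mathcal C_0\subseteq(\mathbb F_2^s)^D$ be the kernel of a random binary matrix with $rs$ rows. Its distance is less than $r$ with probability at most $2^{D-s}$.

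A Hamming ball of radius $(\theta+\xi)D$ has at most $2^{s(\theta+2\xi)D}$ points when $s\ge1/\xi$. If it contains more than $L$ codewords, then it contains $j_0$ linearly independent ones. The probability that some ball does so is at most $2^{sD}2^{-j_0s\xi D}\le2^{-sD}$. For large $s$, fix a code $\mathcal C_0$ for which neither event occurs.

*The code.* By (F3), there is a $D$-regular bipartite graph between $n$ positions and $n$ *sites* whose adjacency matrix, divided by $D$, is a matrix $A$ with $\|A-\frac1n\mathbf 1\mathbf 1^T\|\le\lambda$. Split each symbol into $D$ pieces, one for each incident edge. A word belongs to $\mathcal C$ if the pieces at every site form a word of $\mathcal C_0$, and its $nDs$ bits form a word of the code in (F4). Counting linear constraints gives the stated size.

*Scores.* Given $y$, each site lists the at most $L$ local codewords within distance $(\theta+\xi)D$ of its pieces of $y$. Define an $n\times nL$ matrix $M$ as follows. The entry $M_{i,(j,a)}$ is $1/D$ if $ij$ is an edge on which the $a$-th word of site $j$ agrees with $y$, and is $0$ otherwise.

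Fix $u\in\mathcal C$ within distance $\theta n$ of $y$, and let $I$ be the set of positions where they agree. Call the entries of $M^T\mathbf 1_I$ the *scores*. By expansion, all but $\lambda^2n/\xi^2$ sites have at least a fraction $1-\theta-\xi$ of their neighbors in $I$. At such a site the true local word is listed, and its score is at least $1-\theta-\xi$. By the distance of $\mathcal C_0$, every other listed word has score at most $1-\theta-3\xi$. It therefore suffices to approximate the scores.

*Few large singular values.* Put $\hat A_{i,(j,a)}=A_{ij}$. Then $0\le M\le\hat A$ entrywise, $\|M\|\le\|\hat A\|=\sqrt L$, and $\|\hat A-\frac1n\mathbf 1\mathbf 1^T\|\le\lambda\sqrt L$.

Suppose that $M$ has $t$ singular values of size at least $\zeta$. Let $U_i,V_v\in\mathbb R^t$ be the rows of the matrices of corresponding left and right singular vectors. Omitting zero rows,
$$(\zeta t)^2\le\Big(\sum M_{iv}\langle U_i,V_v\rangle\Big)^2\le\Big(\sum\hat A_{iv}\|U_i\|\|V_v\|\Big)\Big(\sum\hat A_{iv}\frac{\langle U_i,V_v\rangle^2}{\|U_i\|\|V_v\|}\Big).$$
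The first factor on the right is at most $\sqrt L\,t$. In the second, the fraction is the inner product of $U_i\otimes U_i/\|U_i\|$ and $V_v\otimes V_v/\|V_v\|$. Each of these two families has total squared norm $t$. So the second factor is at most
$$\frac1n\sum_{i,v}|\langle U_i,V_v\rangle|+\lambda\sqrt L\,t\le\sqrt{Lt}+\lambda\sqrt L\,t,$$
where we used $\sum\langle U_i,V_v\rangle^2=t$. Hence $\zeta^2\le L(t^{-1/2}+\lambda)$, and so $t\le4L^2/\zeta^4$.

*Approximating the scores.* Let $\varphi(x)$ be the probability that a binomial variable with parameters $K$ and $x/L$ is at least $2\zeta^2K/L$. This is a polynomial that maps $[0,L]$ into $[0,1]$. For a suitable $K=O(\log n)$, Hoeffding's inequality gives $\varphi\le1/n$ on $[0,\zeta^2]$ and $\varphi\ge1-1/n$ on $[4\zeta^2,L]$. Thus $Y=\varphi(M^TM)M^T$ satisfies, for large $n$,
$$\|Y-M^T\|\le2\zeta,\qquad \|Y\|_F^2\le tL+1\le5L^3/\zeta^4 .$$

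For a site $j$, let $w^j$ have entries $nA_{ij}$ for $i\in I$, and $0$ elsewhere. By expansion, the average over $j$ of $\|Y(w^j-\mathbf 1_I)\|^2$ is at most $n\lambda^2\|Y\|_F^2\le\zeta^2n$. So some $j$ satisfies $\|Yw^j-M^T\mathbf 1_I\|\le3\zeta\sqrt n$.

*The decoder.* The vector $w^j$ is determined by $j$ and a subset of its neighbors. Try all $2^Dn$ possibilities. For each, let every site pick the listed word with the largest entry of $Yw^j$, and then apply bit flipping. Keep the result if it is a codeword within distance $\theta n$ of $y$. For the right guess, at most $(\lambda^2+9\zeta^2)n/\xi^2\le\alpha n$ sites pick wrongly, so the result is $u$.

An entry of $Yw^j$ is a sum over walks of length $O(\log n)$ in a bounded-degree graph. Its terms are rationals with a common denominator and $O(\log n)$ bits. Bit flipping is a circuit of bounded fan-in and depth $O(\log n)$. Both can be evaluated in logarithmic space, and so can their composition. ∎

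We apply Lemma 2 with $\theta=\delta+2\xi$. For large $n$ we have $k+\xi n\le\theta n\le2k$.

*Theorem 2:* Suppose that $G\ge\sigma^{-2}$, $|\Sigma|\ge5^{1/\xi}$, and $n$ is large. Then the $\pi_i$ and $b$ can be chosen so that
$$|\mathcal X|\ge\frac{|\Sigma|^{(1-\delta-7\xi)n}}{2\cdot11^n(3q)^m}.$$

*Proof:* For $u\in\mathcal C$, write $c(u)=(G_i\pi_i(u_i))_i$, and call $\lfloor Qc(u)\rfloor$ its *class*.

Let $z$ be nonzero and $k$-sparse, with all nonzero entries at least $G$ in absolute value. Then
$$\sigma^2G\|z\|_1\le z^TQz\le\|z\|_1\|Qz\|_\infty,$$
so $\|Qz\|_\infty\ge1$. Hence two distinct vectors with entries in $G_i\mathbb Z$ and the same value of $\lfloor Q\,\cdot\rfloor$ differ in more than $k$ coordinates.

Choose the $\pi_i$ independently and uniformly. Suppose that $u$ and $u'$ differ in more than $k$ positions, and select $k$ of these. Condition on $c(u)$ and on the unselected coordinates of $c(u')$. By the previous paragraph, at most one choice of the selected coordinates puts $c(u')$ in the class of $c(u)$. So the two share a class with probability at most $(|\Sigma|-1)^{-k}\le2^n|\Sigma|^{-k}$.

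A word within distance $2k$ of $u$ is within distance $\theta n$ of some word that differs from $u$ in at most $k-\xi n+1$ positions. By Lemma 2, at most $2^n|\Sigma|^{k-\xi n+1}2^Dn$ codewords are within distance $2k$ of $u$. The expected number of them, other than $u$, that share the class of $u$ is at most
$$2^Dn\,4^n|\Sigma|^{1-\xi n}<\tfrac12 .$$
So for some choice of the $\pi_i$, at least half of the codewords have no such neighbor.

It remains to count the classes. Each $Qc(u)$ lies in a ball of radius $q\sqrt n$ in a subspace of dimension at most $m$. This ball is covered by $(3q)^m$ balls of radius $\sqrt n$. Every class is then an integer point within distance $2\sqrt n$ of one of the centers. By volume, each center accounts for at most $(2.5\sqrt{2\pi e})^n<11^n$ such points. Let $b$ be the class that contains the most codewords without a close neighbor. ∎

### B. Error-Correction Capability

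Let $x$ be near $c\in\mathcal X$, and write
$$z=x-c,\qquad f=Qz,\qquad Qx-b=f+e .$$
Then $|e_i|\le1$ and $\tau_i(x_i+r)=\tau_i(z_i+r)$.

Split $z=z'+z''$, where $z'$ contains the entries exceeding $\beta$ in absolute value. By (1), $z^TQz\ge\frac12\sigma^2\|z'\|^2-\|z''\|^2$. Therefore
$$z^TQz\ge\tfrac12\sigma^2\|z\|^2-2\sum_i\min\{|z_i|,\beta\}^2. \tag{4}$$

In the next two lemmas, $\nu$ is large in terms of $\kappa$. Next, $G$ is large in terms of $\kappa$, $\nu$ and $\sigma$. Finally, $q$ is large in terms of all of these.

*Lemma 3:* If $x\ne c$, then some step toward $c$ is good. If $x=c$, then every step has $\Delta\Phi>0$.

*Proof:* Let $\Delta_i$ be the change in cost when $x_i$ steps toward $c_i$. By (2) and (4),
$$-\sum_{i:\,z_i\neq0}|z_i|\Delta_i\ge\sum_{i:\,z_i\ne0}|z_i|\Big(\tfrac12\sigma^2|z_i|+\nu\tau_i(|z_i|-\tfrac12)-2\beta-\tfrac32\Big).$$
If $|z_i|\le G/4$, the bracket is at least $\nu/2-2\beta-\frac32\ge1$. Otherwise it is at least $\sigma^2G/8-\nu\rho-2\beta-\frac32\ge1$. So some $\Delta_i$ is at most $-1$.

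At $x=c$, (2) gives $\Delta\Phi\ge\nu/2-1>0$. ∎

When the timer has run down, each tile can move in only one direction, and this direction is chosen without knowledge of $c$. The next lemma shows that this is enough.

*Lemma 4:* If $x\ne c$, then some tile has a good step in its preferred direction.

*Proof:* For a tile $T$, let $z_T$ and $f_T$ be the restrictions to $T$, and put
$$\Gamma_T=2\langle z_T,f_T\rangle-\|f_T\|^2-\tfrac12\sigma^2\|z_T\|^2+2\sum_{i\in T}\min\{|z_i|,\beta\}^2 .$$
Since $\|Qz\|^2\le z^TQz$, (4) gives $\sum_T\Gamma_T\ge0$. If $z_T=0$, then $\Gamma_T\le0$. It therefore suffices to show that $\Gamma_T<0$ whenever $z_T\ne0$ and $T$ has no good step in its preferred direction.

The last term of $\Gamma_T$ is at most $2\kappa\beta^2$. The two directions are symmetric, so assume that the preferred direction is up. Then $\sum_{i\in T}g_i\le0$. By (2),
$$g_i>-\nu\quad\text{for all } i\in T \text{ with } x_i<q. \tag{5}$$
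If no $x_i$ in $T$ equals $q$, it follows that $|g_i|\le\kappa\nu$ throughout $T$.

Recall that $f_i=g_i-e_i-\nu\tau_i(z_i)$. Put $Z=\max_{i\in T}|z_i|$ and $\Theta=\kappa\nu+\nu\rho+1$. If $Z\le G/4$, then no $x_i$ in $T$ equals $q$. We distinguish four cases.

*Case 1: $Z<\rho$.* Here $g_i=f_i+e_i+\nu z_i$. Suppose that $\|f_T\|\le\nu/(4\kappa)$. Then $\nu\sum_{i\in T}z_i\le\nu/4+\kappa<\nu$, so the integer $\sum_{i\in T}z_i$ is at most $0$. Since $z_T\neq0$, some $z_i\le-1$. Its upward step has
$$\Delta\Phi\le\nu/4+1-\nu/2+\tfrac12\le-1,$$
which is a contradiction. Hence $\|f_T\|>\nu/(4\kappa)$, and
$$\Gamma_T\le\|f_T\|\big(2\kappa\rho-\|f_T\|\big)+2\kappa\beta^2<0 .$$

*Case 2: $\rho\le Z\le G/4$.* Every product $z_i\tau_i(z_i)$ is non-negative, and one of them equals $\rho Z$. Therefore
$$\langle z_T,f_T\rangle\le(\kappa\nu+1)\kappa Z-\nu\rho Z\le-\nu Z .$$
So $\Gamma_T\le-2\nu+2\kappa\beta^2<0$.

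*Case 3: $Z>G/4$, and no $x_i$ in $T$ equals $q$.* Now $|f_i|\le\Theta$ on $T$, so
$$\Gamma_T\le2\kappa\Theta Z-\tfrac12\sigma^2Z^2+2\kappa\beta^2<0 .$$

*Case 4: some $x_i$ in $T$ equals $q$.* For such a neuron (5) gives no information, but its term vanishes from the last sum in
$$\sum_{i\in T}x_ig_i=q\sum_{i\in T}g_i-\sum_{i\in T}(q-x_i)g_i\le2q\kappa\nu .$$
Hence $\langle x_T,f_T\rangle\le2\kappa\Theta q$.

The patterns satisfy $|c_i|\le\sigma q/(4B)$, so $\|c_T\|\le\sigma q/4$ and $\|z_T\|\ge q/2$. Using $-2\langle c_T,f_T\rangle-\|f_T\|^2\le\|c_T\|^2$, we obtain
$$\Gamma_T\le4\kappa\Theta q+\frac{\sigma^2q^2}{16}-\frac{\sigma^2q^2}{8}+2\kappa\beta^2<0 .\qquad∎$$

We now turn to the dynamics.

*Lemma 5:* For each $j\ge0$ there is a symmetric network of $3j+1$ gates, with integer weights of size $2^{O(j)}$ and half-integer thresholds, that has the following properties.

1. From any state it reaches the all-ones state within $2^{3j+1}$ sweeps, and stays there.
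2. From the all-zero state it first reaches the all-ones state at sweep $2^{j+1}-1$. Until then, the tick equals the parity of the sweep number.

*Proof:* For $j=0$, take the tick alone, with threshold $-\frac12$.

Let $U$ be the network for $j$. For $v\in U$, let $I_v$ be the least integer that exceeds by at least $2$ the sum of the absolute values of the weights and threshold of $v$. Put $I=\sum_vI_v$. Add three gates:

- $A_1$, with weight $1$ to each $v$ and threshold $|U|-\frac12$;
- $A_2$, with weight $-I_v$ to each $v$ and threshold $\frac12$;
- $A_3$, with weight $I_v-1$ to each $v$ and threshold $I+\frac12$.

Join $A_2$ to $A_1$ and to $A_3$ with weight $I+1$. Use the update order $A_3,A_1,A_2,U$. The resulting rules are
$$A_3\leftarrow A_2,\qquad A_1\leftarrow A_2\vee(U\text{ is all ones}),\qquad A_2\leftarrow A_1\vee A_3 .$$
The new gates exert no net field on $U$ when they are all equal. They force $U$ to zero when $(A_1,A_2,A_3)=(1,1,0)$.

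From the all-zero state, $U$ therefore runs once, is cleared at sweep $2^{j+1}$, and runs again. This proves 2).

At a fixed point the three new gates are equal. By induction $U$ is then all ones, so $A_1=1$. Thus the all-ones state is the only fixed point. Every change strictly lowers the Hopfield energy of this network, so no other state recurs. This proves 1). The sum $I$ grows by at most a constant factor with each level. ∎

We take $j=O(\log n)$ so that $2^j$ exceeds the running time of the program by at least $2$.

After the first sweep, all values are legal. A later sweep is called a *reset* if some $d_\ell\ne0$ at its start.

*Lemma 6:* In every sweep after the first, the following hold.

1. After the registers are updated, $d_\ell=0$ for all $\ell$.
2. In a reset, the timer, flag, banks and keys all become $0$.
3. In any other sweep, all alarms are $0$ and the timer evolves as in Lemma 5. The flag and groups 4 to 7 compute what Section II-C prescribes. In particular, the open lines of each tile have a common direction.

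Moreover, after a reset the banks execute the program from its start, one step in every odd sweep, until the flag rises or the next reset occurs.

*Proof:* The alarms are updated first, and one of them fires exactly when some $d_\ell\ne0$. Since $|a_\ell|<n$, the only integer that minimizes $nd^2-a_\ell d$ is $d=0$. This gives 1).

The fields that (3) exerts on the keys now vanish. The influence of later groups is below the margin of every controller neuron. Hence 2) and 3) follow.

For the last statement, we must check that the backward connections inside the banks do no harm. The banks are zero after a reset.

- In an odd sweep, the input bank copies the buffer while the circuit bank is zero. The buffer is then cleared. Each circuit gate is evaluated while all later circuit gates and the buffer are zero.
- In an even sweep, the input bank is cleared. The buffer then copies the outputs of the circuit, and the circuit is cleared.

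Thus, whenever a bank gate computes, all its successors in the banks are zero. The vector $x$ is constant between resets, by part 3) of the next lemma, whose proof uses only 1) to 3) above. ∎

*Lemma 7:* For large $n$, the first sweep changes each pattern value by at most $\beta-1$. Every later sweep has the following properties.

1. Each pattern value changes by at most $1$, and only if both of its lines are open.
2. The first change in a tile is a step in the open direction with $\Delta\Phi<0$.
3. If any pattern value changes, then the next sweep is a reset.
4. If some good step has both lines open in its direction, then some pattern value changes.

*Proof:* A pattern neuron minimizes the sum of its two line terms in (3) and a remainder. The remainder comes from $\Phi$ and the scaled weights. We have $|(Qx)_i|,|b_i|=O(\sqrt n)$, so the remainder varies by $O(\sqrt n)$ over the legal values.

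In the first sweep, the registers make $|d_\ell|\le1$ for all $\ell$. Suppose that both lines of a neuron have $|d_\ell|\le\mu$ when it is updated. As a function of its change $\Delta$, the line terms equal $2n(\Delta-\Delta^*)^2$ plus a constant, where $|\Delta^*|\le\mu+\frac12$. Some legal value has $|\Delta|\le2$. The chosen value therefore has $|\Delta-\Delta^*|\le\mu+3$, and so $|\Delta|\le2\mu+4$.

Thus $\mu+2$ at most triples with each of the $\kappa$ neurons of a tile. Every change is at most $2\cdot3^\kappa=\beta-1$.

In a later sweep, all $d_\ell$ are $0$ when the pattern neurons begin to update. By symmetry, consider a tile whose open lines are open upward. A line term equals $0$ at $d_\ell=0$, and equals $\frac14$ at $d_\ell=1$ if the line is open. In every other case it is at least $n-\frac18$. A neuron can always keep its value, so no line ever enters one of these expensive states. This gives 1).

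The first change in the tile is an upward step. It changes the minimized quantity by $\Delta\Phi+\frac12$, up to an error of $\frac1{32}$. This gives 2) and 4).

That step makes $d_\ell=1$ in its row. Since the tile is traversed row by row, every later neuron of this row lies in a column with $d_\ell=0$, and so cannot step down. The row ends the sweep with $d_\ell=1$, which gives 3). ∎

For $c\in\mathcal X$, define the full state $p(c)$ as follows. The pattern neurons hold $c$ and the registers hold its line sums. The timer and the flag are all ones. The alarms and the banks are zero. Groups 4 to 7 hold the values that they compute from these.

*Theorem 3:* For every $c\in\mathcal X$, the state $p(c)$ is a fixed point. It is reached within $\mathrm{poly}(n)$ sweeps from every state in which at most $k$ pattern neurons differ from $c$, whatever the states of all the other neurons.

*Proof:* Suppose first that $x=c$ at the start of some sweep after the first. By Lemma 3 and part 2) of Lemma 7, no pattern value ever changes again. So no later sweep is a reset. By Lemmas 5 and 6, the network reaches $p(c)$ in polynomially many sweeps and stays there. The same argument shows that $p(c)$ is a fixed point.

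Now take any initial state as in the statement. After the first sweep, each uncorrupted pattern value is within $\beta-1$ of its value in $c$. We may assume that $x\ne c$.

As long as there is no reset, the timer advances and $x$ is unchanged, except possibly in the sweep just before a reset. If this lasts for $2^{3j+1}$ sweeps, the flag rises and every tile is opened in its preferred direction. By Lemma 4 and parts 3) and 4) of Lemma 7, a reset then follows.

So a reset occurs within polynomially many sweeps. At that time each pattern value has changed by at most one further unit, and $x$ is near $c$.

Consider any reset at which $x$ is near $c$ and $x\ne c$. By Lemma 6, the program runs on $x$. It finds $c$ and requests the steps toward $c$ one at a time, all before the flag rises. A request opens both lines of exactly one neuron. By Lemma 3 one of the requested steps is good, so by Lemma 7 one of them is taken. The next sweep is again a reset.

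This step lowers $\|x-c\|_1$ by $1$ and leaves $x$ near $c$. After at most $2qn$ such rounds, each of polynomial length, we have $x=c$. ∎

### C. Choice of Parameters

We may assume that $\varepsilon<1-2\delta$. The parameters are chosen in the following order.

- Put $\xi=\varepsilon/12$ and $B=\lceil30/\xi\rceil$. This fixes $\kappa$, $\beta$ and $\rho$. Lemmas 1 and 2 fix $\sigma$ and $D$.
- Choose $\nu$, and then $G$, as required by Lemmas 3 and 4 and Theorem 2. Also take $G>2\beta+4\rho$, and large enough that $[G,2G]$ contains $\kappa$ primes.
- Put $J=8\kappa^2\nu\rho P$. For large $S$, every line sum then lies well inside the range of a register, and the readers are never clipped on legal inputs. None of the constants so far depends on $S$.
- Let $S$ be large, and choose the largest $s$ with $2G\cdot2^{Ds}\le\sigma q/(4B)$. Then $q$ and $|\Sigma|$ are both at least a constant multiple of $S$.
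- Given a large $N$, let $n$ be the largest integer with $(1+\xi)n\le N$ that is divisible by $\kappa$ and by the constant in Lemma 2. The network uses at most $(1+\xi)n$ neurons. Make any remaining neurons isolated and constant.

*Proof of Theorem 1:* For large $N$ we have $\lfloor\delta N\rfloor\le k$. By Theorem 3, the network stores $\{p(c):c\in\mathcal X\}$ with radius $\delta N$, and recall takes polynomially many sweeps. For large $S$ and $N$, Theorem 2 gives
$$\log_S|\mathcal X|\ge(1-2\delta-10\xi)n\ge(1-2\delta-\varepsilon)N .$$
All weights are rationals of polynomial size with a common denominator of polynomial size. Multiplying by this denominator, and rescaling the arguments of the $f_v$, makes them integers. ∎

## IV. CONCLUDING REMARKS

Theorem 1 determines the worst-case capacity of Hopfield networks with many levels under cyclic updates. The optimal rate tends to $1-2\delta$ as $S$ grows, exactly as for unrestricted codes. In this regime, symmetric weights, monotone neurons and a corruptible decoder cost nothing in rate.

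The construction has clear limitations, and we report no simulations because its constants are far too large. The patterns are chosen by the designer, and we give no learning rule or encoder. The network may have other fixed points outside the guaranteed basins. The proof also depends on the update order, since the alarms and registers must react before the pattern neurons do.

Two questions remain open. One is whether the same rate can be reached under every asynchronous update order. The other is whether it can be reached with sparse connections, as in [1].

## REFERENCES

[1] K. R. Kumar, A. H. Salavati, A. Shokrollahi, *Exponential pattern retrieval capacity with non-binary associative memory*, Proc. IEEE Information Theory Workshop, 2011, pp. 80–84.

[2] R. C. Singleton, *Maximum distance q-nary codes*, IEEE Trans. Inf. Theory, Vol. 10, 1964.

[3] V. Guruswami, P. Indyk, *Linear-time encodable/decodable codes with near-optimal rate*, IEEE Trans. Inf. Theory, Vol. 51, 2005.

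[4] R. M. Roth, V. Skachek, *Improved nearly-MDS expander codes*, IEEE Trans. Inf. Theory, Vol. 52, 2006.

[5] J. J. Hopfield, *Neural networks and physical systems with emergent collective computational abilities*, Proc. Natl. Acad. Sci., Vol. 79, 1982.

[6] J. J. Hopfield, *Neurons with graded response have collective computational properties like those of two-state neurons*, Proc. Natl. Acad. Sci., Vol. 81, 1984.

[7] D. Amit, H. Gutfreund, H. Sompolinsky, *Storing infinite numbers of patterns in a spin-glass model of neural networks*, Phys. Rev. Lett., Vol. 55, 1985.

[8] R. McEliece, E. Posner, E. Rodemich, S. Venkatesh, *The capacity of the Hopfield associative memory*, IEEE Trans. Inf. Theory, Vol. 33, 1987.

[9] V. Gripon, C. Berrou, *Sparse neural networks with large learning diversity*, IEEE Trans. Neural Netw., Vol. 22, 2011.

[10] A. Karbasi, A. H. Salavati, A. Shokrollahi, *Iterative learning and denoising in convolutional neural associative memories*, Proc. ICML, 2013.

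[11] A. Mazumdar, A. S. Rawat, *Associative memory using dictionary learning and expander decoding*, arXiv:1611.09621.

[12] C. J. Hillar, N. M. Tran, *Robust exponential memory in Hopfield networks*, J. Math. Neurosci., Vol. 8, 2018.

[13] R. Chaudhuri, I. Fiete, *Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes*, Proc. NeurIPS, 2019. See also arXiv:1704.02019.

[14] P. Orponen, *The computational power of discrete Hopfield nets with hidden units*, Neural Computation, Vol. 8, 1996.

[15] J. Šíma, P. Orponen, T. Antti-Poika, *On the computational complexity of binary and analog symmetric Hopfield nets*, Neural Computation, Vol. 12, 2000.

[16] N. Alon, J. Edmonds, M. Luby, *Linear time erasure codes with nearly optimal recovery*, Proc. FOCS, 1995.

[17] S. Srivastava, M. Tulsiani, *List decoding expander-based codes up to capacity in near-linear time*, arXiv:2504.20333.

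[18] B. Barak, P. Raghavendra, D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, Proc. FOCS, 2011.

[19] V. V. Zyablov, M. S. Pinsker, *List concatenated decoding*, Problemy Peredachi Informatsii, Vol. 17, 1981.

[20] A. A. Schäffer, M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM J. Comput., Vol. 20, 1991.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] K. Ball, *Cube slicing in $\mathbb R^n$*, Proc. Amer. Math. Soc., Vol. 97, 1986.

[23] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc., Vol. 195, 2008.

[24] M. Sipser, D. Spielman, *Expander codes*, IEEE Trans. Inf. Theory, Vol. 42, 1996.
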